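# The Best Worst-Case Order of Spectral Dai-Yuan-Type Conjugate Gradient Methods under the Strong Wolfe Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the choice of spectral parameter can improve a conjugate gradient method whose guarantee must hold for all strong Wolfe steps. The objective is smooth and strongly convex with large condition number $\kappa$, the dimension is unrestricted, and the Wolfe parameters $0<\delta<\sigma<1$ are arbitrary. For every deterministic rule with positive spectral parameter and nonnegative conjugate parameter, there are an objective and a sequence of strong Wolfe steps for which halving the error takes $\Omega(\kappa/\log\kappa)$ iterations. This order is attained. A spectral Dai-Yuan-type method that uses the smoothness and convexity constants reaches relative error $\varepsilon$ in $O((\kappa/\log\kappa)\log(1/\varepsilon))$ iterations under every strong Wolfe line search.

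## 1. Introduction

Spectral conjugate gradient methods are used for the unconstrained problem $\min_{x\in\mathbb R^n}f(x)$. Many formulas for the spectral parameter have been proposed, usually with a convergence theorem that holds for any Wolfe step. Our purpose is to find the best complexity that such a theorem can give. We assume the following properties.

(**P1**) The function $f$ is $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$.

(**P2**) The gradient $g=\nabla f$ is $L$-Lipschitz continuous. We write $\kappa=L/\mu$.

The methods have the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_kd_k,\tag{1}$$
and the step sizes satisfy the strong Wolfe conditions
$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k\tag{2}$$
with $0<\delta<\sigma<1$.

Birgin and Martínez [1] introduced the spectral parameter $\theta_{k+1}$. Zhou and Ni [2] combined it with the parameter of Dai and Yuan [3],
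$$\beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)},$$
and gave a formula for $\theta_{k+1}$ that ensures sufficient descent and global convergence. Their analysis does not say how fast the best formula could be. For comparison, steepest descent halves the error in $O(\kappa)$ iterations, and Nesterov's method [4] does so in $O(\sqrt\kappa)$.

Several negative results are known for particular methods. Nemirovsky and Yudin [5] constructed slow examples for classical conjugate gradient formulas. Das Gupta et al. [6] gave examples on which the Fletcher-Reeves and Polak-Ribière-Polyak methods with exact line search do no better than steepest descent. Kuruzov et al. [7] proved an $\Omega(\kappa\log(1/\varepsilon))$ bound, as $\varepsilon\to0$, for exact minimization over the plane of the gradient and the previous step. For the heavy-ball method, Nesterov's rate is excluded for constant parameters by Goujaud et al. [8], and for predetermined schedules on convex functions by Ma and Zhang [9]. These results do not cover arbitrary adaptive choices in (1). The accelerated method of Karimi and Vavasis [10] switches to steps outside (1).

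We call a rule *admissible* if it selects $\theta_{k+1}>0$ and $\beta_k\ge0$ as deterministic functions of $L,\mu$, and all iterates, function values, and gradients up to index $k+1$. No continuity or bound on memory is assumed. Since $\beta_k^{\rm DY}>0$ under (2), this includes the method of [2] and every other such choice of a positive spectral parameter. It also includes the Fletcher-Reeves method, nonnegative truncations of other formulas, and their hybrids and restarts.

We prove that the best worst-case halving time of an admissible rule has order exactly $\kappa/\log\kappa$, for every pair $(\delta,\sigma)$. The worst case is taken over the dimension, the function, and the steps allowed by (2). The main difficulty is the first inequality in (2): whenever the rule selects a steep direction, a long step must produce a large decrease.

Section 2 describes the method that attains this order, and Section 3 gives its convergence analysis. Section 4 proves the lower bound, which is the main result. Section 5 contains the conclusions. Throughout, $c$ and $C$ denote positive constants depending only on $\delta$ and $\sigma$.

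## 2. Spectral Dai-Yuan-Type Conjugate Gradient Method

The method takes Dai-Yuan steps until the gradient is large relative to the number of steps taken. It then uses one large spectral parameter. We assume $\kappa\ge2$.

**Algorithm**

*Step 1* (initialization). Set $J=\lceil\kappa^{1/4}\rceil$, $\Theta=\|g_0\|^2\log\kappa$, $d_0=-g_0$, and $k=k_0=0$.

*Step 2* (line search). Compute $x_{k+1}$ with any step satisfying (2). Stop whenever a gradient vanishes.

*Step 3* (spectral parameter). Let $j=k+1-k_0$. If $j<J$ and $\|g_{k+1}\|^2<j\Theta$, set $\theta_{k+1}=1$ and go to Step 5. Otherwise set
$$\theta_{k+1}=1+2\beta_k^{\rm DY}\|d_k\|/\|g_{k+1}\|.$$

*Step 4* (end of a cycle). The cycle has *failed* if $\|g_{k+1}\|^2<j\Theta$ and $f(x_{k_0})-f(x_{k+1})<j\Theta/L$. If it has failed, halve $\Theta$. In either case set $k_0=k+1$.

*Step 5* (new direction). Compute $d_{k+1}$ by (1) with $\beta_k=\beta_k^{\rm DY}$, increase $k$, and go to Step 2.

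Write $q_k=d_k/|g_k^Td_k|$ and $l_k=g_{k+1}^Td_k/g_k^Td_k\in[-\sigma,\sigma]$. The identities below come from the analysis in [3].

**Lemma 1.** *Every $d_k$ is a descent direction. At the start of a cycle, $\|q_k\|\le3/\|g_k\|$. If $\theta_{k+1}=1$, then*
$$q_{k+1}=q_k-\frac{1-l_k}{\|g_{k+1}\|^2}g_{k+1},\qquad \|q_{k+1}\|^2=\|q_k\|^2+\frac{1-l_k^2}{\|g_{k+1}\|^2}.\tag{3}$$

*Proof.* We have $\beta_k^{\rm DY}d_k=\|g_{k+1}\|^2q_k/(1-l_k)$ and $g_{k+1}^Tq_k=-l_k$. These give descent and (3) when $\theta_{k+1}=1$. Otherwise, with $t=\beta_k^{\rm DY}\|d_k\|$, we have $-g_{k+1}^Td_{k+1}\ge\|g_{k+1}\|(\|g_{k+1}\|+t)$ and $\|d_{k+1}\|\le\|g_{k+1}\|+3t$. □

## 3. Convergence Analysis

The next proof treats the direction as an aggregate of gradients, as in Wolfe's conjugate subgradient method [11].

**Lemma 2.** *If a cycle starts with error $\Delta=f(x_{k_0})-f^*$ and fails, then $\Theta>c\mu\Delta\log\kappa$ before it is halved.*

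*Proof.* Take $k_0=0$ and suppose that $\Theta\le c_0\mu\Delta\log\kappa$, with $c_0$ small. A failed cycle has length $J$, and $\|g_j\|^2<j\Theta$ for $1\le j\le J$. By (P1) and (2),
$$\mu\|x_{k+1}-x_k\|^2\le(2/\delta)(f(x_k)-f(x_{k+1})).$$
Hence $\|g_j\|\|x_j-x_0\|\le CJ^{3/2}\Theta/\sqrt{\mu L}\le\Delta/4$. Also $f(x_0)-f(x_j)\le\Delta/4$. Convexity now gives $g_j^T(x_0-x^*)\ge\Delta/2$.

Define $q_J$ by (3), and put $S=\sum_{j=1}^J(1-l_{j-1})/\|g_j\|^2$. Since $\|g_0\|^2\ge2\mu\Delta$,
$$\frac{S\Delta}2\le(q_0-q_J)^T(x_0-x^*)\le2\Big(\frac9{2\mu\Delta}+2S\Big)^{1/2}\Big(\frac{2\Delta}\mu\Big)^{1/2}.$$
Thus $S\mu\Delta\le67$. But $S\ge(1-\sigma)\log J/\Theta\ge(1-\sigma)/(4c_0\mu\Delta)$, a contradiction for small $c_0$. □

**Theorem 3.** *Suppose that (P1) and (P2) hold, $\kappa\ge2$, and $0<\varepsilon\le1/2$. For any steps satisfying (2), the algorithm reaches $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$ within $C(\kappa/\log\kappa)\log(1/\varepsilon)$ iterations.*

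*Proof.* By Lemma 2 and the initialization, each cycle starts with $\Theta\ge c\mu\Delta\log\kappa$. Since $\|g_0\|^2\le2L(f(x_0)-f^*)$, at most $C\log(\kappa/\varepsilon)$ cycles fail before the accuracy is reached. Each has length $J$.

By (P2) and (2), $f(x_k)-f(x_{k+1})\ge\delta(1-\sigma)/(L\|q_k\|^2)$. Consider a cycle of length $j$ that does not fail, together with the next step. By Lemma 1, these steps decrease $f$ by at least $cj\Theta/L$. They therefore multiply the error by at most $\exp(-cj\log\kappa/\kappa)$. Each step is counted at most twice, and the bound follows. □

## 4. A Lower Bound for All Admissible Rules

**Theorem 4.** *For every $0<\delta<\sigma<1$ there are $c,\kappa_0>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$ and $n\ge\kappa$. For every admissible rule there are a function on $\mathbb R^n$ with (P1) and (P2), and step sizes satisfying (2), such that the iterates (1) from $x_0=0$ obey*
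$$f(x_k)-f^*>\tfrac12(f(x_0)-f^*)\qquad\text{for all }k\le c\kappa/\log\kappa.$$

We use a resisting oracle in the sense of [5]. Values and gradients are prescribed while the rule runs, and are interpolated afterwards. The function descends along one fixed direction. In the other directions, the iterates follow a convex surface that keeps bending into new dimensions.

A *new vector* means a unit vector orthogonal to all vectors used so far.

### 4.1. A Moving Frame

The first lemma supplies the normals of the surface, whatever turning angles the rule selects.

**Lemma 5.** *There are absolute constants $\gamma,C>0$ and a procedure with the following properties. It starts from orthonormal vectors $T_0,m_0$. It successively receives pairs with $c_k^2+s_k^2=1$, $s_k>0$, and $c_k\ge-\gamma$. It sets $T_{k+1}=c_kT_k+s_km_k$ and chooses a unit vector $m_{k+1}\perp T_{k+1}$, using one new vector. Put*
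$$\Pi_k=\operatorname{span}(T_k,m_k),\qquad S_{ij}=\sum_{k=i}^{j-1}s_k,\qquad\pi_{ij}=\sum_{i\le k<l<j}s_ks_l.$$
*Then, for $i\le j$:*

1. *$\|m_{k+1}-m_k\|\le Cs_k$ and $m_{k+1}^TT_k\le-\gamma s_k$.*
2. *Unit vectors in $\Pi_i$ and $\Pi_j$ have inner product at most $Ce^{-\gamma S_{ij}}$ in absolute value.*
3. *$\sum_{k=i}^{j-1}s_km_i^TT_{k+1}\ge\gamma\min(1,S_{ij}^2)$.*
4. *$-\sum_{k=i}^{j-1}s_km_j^TT_{k+1}\ge\gamma\min(1,\pi_{ij})$.*

*Proof.* Symbols introduced in this proof are local. We choose a small $h_*\le0.01$, then a large $A$, and finally $\gamma\le1/A$. Constants are independent of $h_*$ and $A$ unless indicated. Note that $1-c_k\le2s_k$.

*Construction.* For step $k$, omitting subscripts, put
$$\bar c=\max(c_k,0),\quad u=\frac{s_k}{10},\quad p=1-\frac{1-\bar c}{100},\quad h=\max\Big\{h_*,\frac{\bar c-u}{p+u}\Big\}.$$
Call the step regular if the second entry attains the maximum. Using $p+u\ge1$, $1-h\le1-\bar c+2u$, and $u^2\le(1-\bar c)/50$, we then get
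$$h\le\bar c-u,\qquad b:=\bar c-hu=u+hp\le1-u-u^2.\tag{4}$$
At the other steps, $\bar c\le0.12$, $h\le0.01$, and $s_k\ge1/2$.

Let $\tau_{ij}=-\sum_{k=i}^{j-1}\log h_k\ge S_{ij}/10$ and $K_{ij}=K(\tau_{ij})$, where
$$K(\tau)=0.99e^{-A^2\tau^2}+0.01\,\frac{Ae^{-|\tau|}-e^{-A|\tau|}}{A-1}.$$
This function has a positive Fourier transform. We can therefore successively choose unit vectors $\Xi_k\perp T_0$ with $\Xi_0=m_0$ and $\Xi_i^T\Xi_j=K_{ij}$.

Let $R_k$ be the plane rotation taking $T_0$ to $c_kT_0+s_k\Xi_k$. Set $O_k=R_0\cdots R_{k-1}$, $T_k=O_kT_0$, and $m_k=O_k\Xi_k$. This is a discrete version of Bishop's parallel frame [12].

Fix $i$ and $v\in\{T_i,m_i\}$. Put $P_k=v^TT_k$, $Q_k=v^Tm_k$, and $J_k=(1-c_k)Q_k+s_kP_k$. Summing the differences $(O_{k+1}-O_k)\Xi_j$ gives
$$P_{k+1}=c_kP_k+s_kQ_k,\qquad Q_j=Q_iK_{ij}-\sum_{k=i}^{j-1}K_{kj}J_k.\tag{5}$$
Assertion 1 follows from (5), $K_{k,k+1}\ge h_*/100$, $1-K(\tau)\le A^2\tau^2$, and $\tau_{k,k+1}\le C(h_*)s_k$.

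*Reduction to two dimensions.* Define
$$W_j=\frac1{10}\Big(Q_ie^{-\tau_{ij}}-\sum_{k=i}^{j-1}e^{-\tau_{kj}}J_k\Big),\quad Z_j=Q_j-\frac{W_j}{10},\quad Y_j=\binom{P_j}{W_j}.$$
Then
$$\|Y_{k+1}-M_kY_k\|\le Cs_k(|Z_k|+\|Y_k\|/A),\qquad M_k=\begin{pmatrix}\bar c&u\\-hu&hp\end{pmatrix}.$$
In the norm $\max(|P|,2|P+W|)$, the matrix $M_k$ contracts by $1-u/2$. Indeed, a regular step multiplies $P+W$ by $b$ and sends $P$ to $(\bar c-u)P+u(P+W)$. At the other steps its norm is at most $0.6$.

The numbers $H_{kj}=(K_{kj}-0.01e^{-\tau_{kj}})e^{S_{kj}/40}$ satisfy
$$0\le H_{kj}\le Ce^{-AS_{kj}/10}+A^{-1}e^{-S_{kj}/20}.$$
Comparison with an integral gives $\sum_{k<j}s_kH_{kj}\le C/A$. On any finite horizon, let $\Omega=\max_je^{S_{ij}/40}(\|Y_j\|+|Q_j|)$. From (5) and variation of constants,
$$\begin{aligned}|Z_j|&\le e^{-S_{ij}/40}(|Q_i|H_{ij}+C\Omega/A),\\ \|Y_j-M_{j-1}\cdots M_lY_l\|&\le C\min(1,S_{lj})e^{-S_{ij}/40}\Big(|Q_i|\max_{k\ge l}H_{ik}+\Omega/A\Big).\end{aligned}\tag{6}$$
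Taking $l=i$ gives $\Omega\le C+C\Omega/A$. Thus $\Omega\le C$, which proves assertion 2.

*An invariant region.* Let $\mathcal T=\{(x,y):0\le y\le1,\ 0\le x\le1+y\}$. Let $M_k^0$ be $M_k$ with $h_*$ replaced by zero. Consider the maps
$$\begin{aligned}(x,y)&\mapsto(\bar c(x+u)-huy,\ u(x+u)+hpy)\quad\text{with }h_*=0,\\(x,y)&\mapsto(\bar cx+u(1-y),\ h(ux+py)).\end{aligned}\tag{7}$$
Both preserve $\mathcal T$. Their images $(x',y')$ are nonnegative, since $h\le\bar c$ in the first map. At regular steps, (4) gives $y'\le1$. The respective values of $x'-y'$ are $(\bar c-u)(x+u-y)$ and $b(x-y)+u$, both at most one. At the other steps both coordinates are below one.

*Assertion 3.* Take $v=m_i$. While $S_{ik}\le10^{-3}$, we have $\tau_{ik}\le S_{ik}$ and $|P_k|\le S_{ik}$. Hence $Q_k\ge0.005$, $10W_k\ge0.997$, and $P_{k+1}-P_k\ge s_k/400$. The sum in assertion 3 is therefore at least $S_{ij}^2/800$, up to and including the first index $j=l$ with $S_{il}>10^{-3}$.

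At that index, $P_l\ge0$ and $10W_l\ge h_{l-1}(c_{l-1}-0.004)$. If the last expression is negative, then $h_{l-1}=h_*$. Thus $W_l\ge-h_*$. Moreover, $H_{ik}\le C/A$ for $k\ge l$, and $\|M_k-M_k^0\|\le Ch_*s_k$.

Apply the first map in (7) backwards from $(0,0)$, and use (6) and the contraction. For some $(x,y)\in\mathcal T$ we obtain
$$\sum_{k=l}^{j-1}u_kP_{k+1}\ge xP_l+yW_l-C(h_*+1/A)\ge-C(h_*+1/A).$$
This proves assertion 3 when $h_*$ and $1/A$ are small. Fix such an $h_*$. Constants may now depend on it.

*Assertion 4.* Put $(x_j,-y_j)^T=\sum_{k=i}^{j-1}u_kM_{j-1}\cdots M_{k+1}(1,0)^T$. The pair $(x_j,y_j)$ follows the second map in (7) from $(0,0)$.

If $y\le1/2$, that map gives $x'+y'\ge(1-Cs)_+(x+y)+s/20$. Otherwise $y'\ge h_*/4$. Induction yields $x_j+y_j\ge c\min(1,S_{ij})$, and hence
$$y_{j+1}\ge(1-Cs_j)_+y_j+cs_j\min(1,S_{ij}).$$
The quantity $\min(1,\pi_{ij})$ is at most $\min(1,S_{ij})$. Its increment is at most $2s_j\min(1,S_{ij})$, because $S_{ij}\ge2$ implies $\pi_{ij}\ge1$. A second induction gives $y_j\ge c\min(1,\pi_{ij})$.

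Now apply (6) to each $v=T_{k+1}$, for which the initial value of $Q$ is zero. If $S_{k+1,j}\le10^{-3}$, the terms $J$ are nonnegative, so $Z_j\le0$. Otherwise use the bound on $|Z_j|$. The sum in assertion 4 is at least
$$y_j-\frac CA\sum_{k=i}^{j-1}s_k\min(1,S_{k+1,j})e^{-S_{k+1,j}/40}\ge(c-C/A)\min(1,\pi_{ij}).$$
A large $A$ completes the proof. □

### 4.2. Construction of the Iterates

Fix $\delta<\nu<\nu_1<\nu_2<\sigma$ and $\lambda=(1-\nu)/10^4$. We choose further constants in this order: $G_*$ small, $\omega$ small, and then $Z,\chi_*,M,K$ large.

Until the final proof, $c,C$ are independent of $\omega,Z,\chi_*,M,K$, whereas $C'$ may depend on all of these except $K$. The symbol $o(1)$ refers to $M\to\infty$, uniformly in the rule and the iteration.

Let $R\ge e^M$ be so large that $N=\lfloor R/(K\log R)\rfloor\ge1$, and put
$$\rho(H)=\big(H^{-3/2}+(H\log R)^{-1}+H^{-1/2}R^{-1/4}\big)^{-1}.$$
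For $M\le H\le2\sqrt R/M$,
$$\frac H\rho=o(1),\quad\rho\le\min(H^{3/2},H\log R,\sqrt R),\quad\frac12\le\frac{d\log\rho}{d\log H}\le\frac32,\quad\int_M^H\frac{dt}{\rho(t)}\le1.\tag{8}$$

Fix a unit vector $e$. Each iterate $x=Xe+z$, with $z\perp e$, receives a *level* $G\ge0$ and a unit *normal* $\xi\perp e$. Define
$$F=\tfrac12G^2-X,\qquad\hat g=-(e+G\xi+\omega w).$$
The iterates are grouped into stages. A point is *low* if $G<G_*$. The low points of a stage share one new vector $w$, and $w=0$ at all other points. Up to a fixed common factor, the rule is given
$$f=(R+F)^2/(2R),\qquad g=(1+F/R)\hat g.\tag{9}$$

Every search direction will be a positive multiple of
$$v=\chi e+U+(\text{nonnegative multiples of vectors }w).$$
Here $U$ is a unit vector in the current frame plane, and the coefficients of the vectors $w$ sum to at most $\omega\chi$. We write $b=U^T\xi$ and $\eta=\chi+Gb$, with $G$ the current level. The *length* of a step $rv$ means $r$.

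A stage starts at a *main point*, with a frame $(T,m)$, a number $H\ge G$, and $\rho=\rho(H)$. The previous direction has $U=T$, and $\xi=aT+\sqrt{1-a^2}\,m$. All points of the stage have this normal.

**(S1) Classification.** Obtain a direction from the rule. The stage is *shallow* if $(1-2\lambda)\rho b_+^2\le2G$, and *deep* otherwise.

**(S2) Straight steps.** In a deep stage, repeat the following while $\nu_1\eta>\chi$. Define $G^+$ by $\chi+G^+b=\nu_2\eta$. Take a step of length $(G-G^+)/b$, give the new point level $G^+$, and obtain the next direction. Let $\ell$ be the total length of these steps and $G^\circ$ the last level. If there are no such steps, $\ell=0$ and $G^\circ=G$.

**(S3) Renewal.** Suppose that the coefficient $\zeta$ of the current $w$ is at least $Z$. Divide $v$ by $\sqrt{1+\zeta^2}$, and restart Lemma 5 with a new vector $T_0$ and
$$m_0=(U+\zeta w)/\sqrt{1+\zeta^2}.$$
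This begins a new *epoch*. Place an auxiliary point $o$ at the current position, with level zero and $\xi=U=m_0$. Continue from $o$ as in a deep stage, with $a=G^\circ=\ell=0$ and $b=1$. The point $o$ is not shown to the rule.

**(S4) Turning step.** For $a'<b$ in a shallow stage, or $a'<0$ in a deep stage, put
$$\varphi=b-a',\quad r=\rho\varphi-\ell,\quad G'=G^\circ-ra'-E,\quad E=\begin{cases}r\varphi/24&\text{(shallow)},\\r|a'|/24&\text{(deep)}.\end{cases}$$
Choose $a'>-1/2$ such that
$$\chi+G'a'=\nu(\chi+G^\circ b).\tag{10}$$
Take a step of length $r$. Apply Lemma 5 with $T'=U$, and give the next main point level $G'$ and normal $a'T'+\sqrt{1-a'^2}\,m'$. Finally, set
$$H'^2=\max(H^2-\Upsilon,\ G'^2,\ M^2),\qquad\Upsilon=\begin{cases}\rho\varphi,&\chi>\chi_*,\\M^{-1/4}H^2\varphi,&\chi\le\chi_*.\end{cases}\tag{11}$$

We start at $x_0=0$ with $G=0$ and $H=M$. The first direction is $e/\omega+w$, and the first stage is a renewal with $m_0=w$.

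From now on, $G$ and $a$ refer to the main point of a stage unless another point is specified. Let $t$ be the increase of $X$ and $\Delta$ the decrease of $F$ during the stage, so that $G'^2-G^2=2t-2\Delta$.

**Lemma 6.** *The construction is well defined for $N$ stages, $F$ decreases, $\chi\le C\chi_*$, and*
$$\sum\rho\varphi\le C'N\log R.\tag{12}$$
*At each main point after $x_0$,*
$$4G_*\le G\le H\le\sqrt R/M,\qquad\rho a^2\le200G.\tag{13}$$
*Every iterate of its stage has level at least $c/G$. Each turning step satisfies*
$$\max(b,b-a)\le C\varphi,\quad r\ge\rho\varphi/2,\quad|\log(\rho'/\rho)|=o(1)\varphi,\tag{14}$$
*where $\rho'=\rho(H')$. In a deep stage, $E\ge cG'$.*

*Proof.* We use induction on the stages. Put $\Gamma(a)=G-(1-3\lambda)\rho a^2/2$. We also maintain the assertion
$$a>0\ \Longrightarrow\ \Gamma(a)>0\ \text{ and }\ \chi_0\ge\lambda^2a/(3\Gamma(a)),\tag{15}$$
where $\chi_0$ belongs to the direction entering the main point. By (10), $\chi_0+Ga>0$. By (8) and (13), $a=o(1)$.

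*Directions.* Before any renewal, admissibility gives $U=\beta T+\Sigma\xi$ with $\Sigma>0$ and
$$\beta=\sqrt{\frac{1-b^2}{1-a^2}},\qquad b=\beta a+\Sigma,\qquad\beta\chi_0+\frac\Sigma G\le\chi\le\beta\chi_0+\frac\Sigma{G^\circ}.\tag{16}$$
The number $b$ does not decrease during the stage. The frame coefficients satisfy $U^TT\ge-2|a|$ and $s=U^Tm=\Sigma\sqrt{1-a^2}=(1+o(1))(b-a)$. Thus Lemma 5 applies. Also, (15) and (16) give
$$\chi\ge\lambda^2b/(3G).\tag{17}$$

*Existence of the steps.* A straight step multiplies the level by at most $\nu_2$, and
$$G^+b\ge(\nu_2/\nu_1-1)\chi.\tag{18}$$
By (17), $G^+\ge c/G$, so (S2) terminates. In a deep stage $\rho b^2>2G$, whence $\ell\le\min(\rho b/2,\sqrt{G\rho})$.

The first step that reaches a low point has $\chi\le C$ by (18), and afterwards $\chi\le C+\zeta/\omega$. A renewal gives $1/(2\omega)\le\chi\le C+1/\omega$. A stage with a low point therefore ends with $\chi\le\chi_*$. Together with (16), this bounds $\chi$ by $C\chi_*$ throughout the current stage.

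The left side of (10) exceeds the right side at the upper end of the range of $a'$. It is negative at $a'=-1/2$, because $\chi=o(\rho)$. Hence a root exists. The turning step decreases $F$ by at least $r(\chi+G'a')=\nu r\eta$, and straight steps also decrease $F$. Since $t\le C\chi_*\rho\varphi$, (8) and (11) give the last estimate in (14).

*Shallow stages.* Here $\rho b_+^2\le3G$, $\eta\ge G\max(b,(b-a)/2)$, and
$$(1-\nu)\eta=\varphi\big(G+\rho a'(a'+\varphi/24)\big).$$
If $a'\ge\min(a,0)$, the right side is at most $201G\varphi$. Otherwise $\varphi\ge\max(b,b-a)$. Thus $\max(b,b-a)\le402\varphi/(1-\nu)$. For $a'\ge0$, the choice of $\lambda$ now gives
$$G-G'=\rho\varphi(a'+\varphi/24)\le(1-4\lambda)\rho(b^2-a'^2)/2.\tag{19}$$

If $G'<G$, then $|a'|<b$ and $G-G'\le6\rho b^2/23$. Using (10), we obtain
$$G'<G\ \Longrightarrow\ G'\ge G/8\ \text{ and }\ 2Gb\ge(1-\nu)\chi.\tag{20}$$
In that case (17) gives $G'\ge c$.

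If $|a'|\le2b_+$, it follows that $\rho'a'^2\le200G'$. Otherwise $G'-G\ge\rho\varphi|a'|/2$ and $a'^2\le a^2+2\varphi|a'|$, which give the same bound.

To verify (15), suppose that $a'>0$. Then $\Gamma(a_+)\ge\Gamma(b)\ge\lambda G$. Both $b-a_+$ and $b-\beta a_+$ are at most $\Sigma$, so
$$\frac b{\Gamma(b)}-\frac{\beta a_+}{\Gamma(a_+)}\le\frac{3\Sigma}{\lambda^2G}.$$
Hence $\chi\ge\lambda^2b/(3\Gamma(b))$. By (14) and (19), $G'-(1-3\lambda)\rho'a'^2/2\ge\Gamma(b)$. This preserves (15).

*Deep stages.* Here $a'<0$ and $G'\ge r|a'|/2\ge\rho a'^2/2$. The stopping test and (10) give $G'|a'|\ge c\chi\ge cG^\circ b$. Thus $G'^2\ge c\rho b\chi\ge c$, by (17) or, after a renewal, by $\chi\ge1$. This and the shallow case fix $G_*$.

If $G'\ge2G^\circ$, then $E\ge cG'$. Otherwise $|a'|\ge cb$, and $E\ge c\rho b^2\ge cG'$.

*The bound on $\chi$.* At main points define
$$\Phi=\log\frac{\chi_0}{\sqrt{1-a^2}}-(1+\lambda)\frac G\rho+\frac1{G^2}-2\int_M^H\frac{du}{\rho(u)}.$$
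By (8), $|\Phi-\log\chi_0|\le C$. It suffices to show that $\Phi$ does not increase in a stage ending with $\chi>\chi_*$. Such a stage has no low point.

Put $Q=\varphi(\varphi+|a'|)$. With $H$ held fixed, (16) bounds the increment of $\Phi$ by
$$\Big[-\frac{b^2-a'^2}{2(1-a'^2)}+(1+\lambda)\frac{G-G'}\rho\Big]+\Big[\frac{C\varphi}{G^\circ\chi}+\frac1{G'^2}-\frac1{G^2}\Big].\tag{21}$$
The first bracket is at most $-cQ$. For a shallow stage with $a'\ge0$, this follows from (19). For a shallow stage with $a'<0$, the bracket is at most $-\lambda\varphi|a'|/2-\varphi^2/3$. For a deep stage, use $G\le(1-2\lambda)\rho b^2/2$ and $G'\ge23\rho a'^2/24$ to bound it by $-\lambda b^2/2-a'^2/3$.

Equation (10) implies
$$\chi\le C\max(G^\circ,G')(\varphi+|a'|).\tag{22}$$
The second bracket in (21) is at most $CQ/\chi^2$, as the following cases show.

- If there is no straight step and $G'\ge2G$, use $C\varphi/(G\chi)\le3/(4G^2)+C^2\varphi^2/\chi^2$.
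- If there is no straight step and $G\le G'<2G$, use (22).
- In the remaining cases, $G'\ge G^\circ/8$ and $G^\circ b\ge c\chi$, and (14) applies. These two inequalities follow from (20), or from (18) because the last change of direction increases $\chi$ by at most $1/G_*$.

Finally, with $G'$ fixed, $\partial\Phi/\partial H$ lies in $[-2/\rho,0]$ between $H$ and $H'$. Updating $H$ therefore adds at most $C\varphi/H\le CQ/\chi$, by (11) and (22). For large $\chi_*$, the total increment is nonpositive.

*Total length.* Call a stage tight if $H'^2>H^2-\rho\varphi$. Since $\Upsilon\ge\rho\varphi$, a tight stage has $H'=M$ or $H'=G'$. In the first case $\rho\varphi\le C'$.

In the second case, both $G^\circ$ and $G'$ equal $(1+o(1))H$, so there is no straight step. Moreover, $\nu\rho\varphi\eta\le\Delta\le C'\rho\varphi$. Thus $Gb\le C'$, while (10) gives $-G'a'\le\chi$. It follows that $\rho\varphi\le C'\rho/H\le C'\log R$.

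A tight stage increases $H^2$ by at most $C'\rho\varphi$, and every other stage decreases it by at least $\rho\varphi$. Since $H\ge M$, this proves (12). It also gives $H^2\le M^2+C'R/K\le R/M^2$ and $-C'R/K\le F\le0$ for large $K$. □

### 4.3. Convexity of the Data

For two constructed points, write
$$B(q,p)=G_q-G_p+\xi_p^T(z_q-z_p),\qquad D(q,p)=F_q-F_p-\hat g_p^T(x_q-x_p).$$
Then
$$D(q,p)=\tfrac12(G_q-G_p)^2+G_pB(q,p)+\omega w_p^T(z_q-z_p).\tag{23}$$

Within an epoch, number the stages from zero, starting at $o$. A stage containing a renewal is split between two epochs. The subscripts $i,j,k,l$ refer to stages, so $G_j$ is the level of a main point. Put $\psi_{ij}=\sum_{k=i}^{j-1}\varphi_k$ and $\tau_k=\sqrt{1-a_k^2}\,T_k-a_km_k$.

**Lemma 7.** *Let $p$ and $q$ belong to stages $i<j$ of one epoch, and let $\psi=\psi_{ij}$. Then*
$$B(q,p)\ge c\rho_i\min(1,\psi^2),\qquad B(p,q)\ge c\min(G_j,\rho_j\psi^2).\tag{24}$$
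*There is a constant $\psi_1>0$ such that $\xi_i^T\tau_j\ge0$ and $\xi_i^T\xi_j\ge0$ if $\psi\le\psi_1$, while $\xi_i^T(z_q-z_p)\ge c\rho_i$ if $\psi>\psi_1$. Moreover,*
$$\rho_0|\xi_j^T\xi_0|\le CB(o,q).\tag{25}$$

*Proof.* We expand $B$ as a sum over steps. The turning step of stage $k$ contributes
$$r_k(\xi_i-\xi_{k+1})^TT_{k+1}-E_k\quad\text{and}\quad r_k(\xi_{k+1}-\xi_j)^TT_{k+1}+E_k\tag{26}$$
to $B(q,p)$ and $B(p,q)$, respectively. A straight step contributes $r(\xi_i-\xi_k)^TU$ and $r(\xi_k-\xi_j)^TU$, where $U=\sqrt{1-b^2}\,\tau_k+b\xi_k$ and $b>0$.

*Small total turning.* By (14) and Lemma 5, both $\xi_k$ and $T_k$ change by at most $C\varphi_k$ in stage $k$. Also $(\xi_k-\xi_{k+1})^TT_{k+1}=\varphi_k$. Hence, for $\psi\le\psi_1$ with $\psi_1$ small,
$$(\xi_k-\xi_{k+1})^Tv\ge\varphi_k/2\qquad(i\le k<j,\ v\in\{T_l,\tau_l\},\ i\le l\le j).$$
This gives the two sign assertions.

The turning steps contribute at least $c\rho_i\psi^2$ to $B(q,p)$. The straight steps of stage $k$ contribute at least $-CG_k\psi^2$. Since $G_k\le\rho_k\varphi_k^2$ in a completed deep stage and $G_j=o(\rho_j)$, these losses are absorbed. All contributions to $B(p,q)$ are nonnegative, and
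$$B(p,q)\ge\sum_{k=i}^{j-1}E_k+c\rho_j\sum_{i\le k<l<j}\varphi_k\varphi_l.\tag{27}$$

*Large total turning.* The frame displacement in stage $k$ is $\rho_k\varphi_kT_{k+1}$ plus a vector in $\Pi_k$ of norm at most $C\ell_kb_k=o(1)\rho_k\varphi_k$. Straight steps in either end stage have total length $o(\rho)$. Furthermore,
$$\varphi_k=(1+o(1))s_k+a_k-a_{k+1},\qquad a_k=o(1).$$
Using (14) and the exponential decay in Lemma 5, we obtain
$$\begin{aligned}\xi_i^T(z_q-z_p)&=\rho_i\Big(\sum_{k=i}^{j-1}s_km_i^TT_{k+1}+o(1)\Big),\\ \xi_j^T(z_p-z_q)&=\rho_j\Big(-\sum_{k=i}^{j-1}s_km_j^TT_{k+1}+o(1)\Big).\end{aligned}\tag{28}$$
Here the terms $a_k-a_{k+1}$ are removed by summation by parts. The same decay bounds the total variation of $\rho_km_l^TT_{k+1}$ by $C\rho_l$ for $l=i,j$.

If $\psi>\psi_1$, then $S_{ij}\ge\psi_1/2$, and assertion 3 of Lemma 5 proves both estimates involving $\rho_i$. If also $\pi_{ij}\ge\pi_1$, for a fixed small $\pi_1$, assertion 4 gives $B(p,q)\ge c\rho_j$. In that case (24) and (25) follow.

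Suppose instead that $\pi_{ij}<\pi_1$. Since $2\pi_{ij}\ge S_{ij}(S_{ij}-\max s_k)$, one stage $l$ has $s_l\ge\psi_1/4$. The others have total turning at most $C\pi_1/\psi_1+o(1)$.

Before the turning step of stage $l$, both $(\xi_{k+1}-\xi_j)^TT_{k+1}$ and $-\xi_j^T\tau_k$ are close to $-m_{l+1}^TT_l\ge\gamma s_l$. From that step onwards, the small-turning argument applies. For small $\pi_1$, all contributions to $B(p,q)$ are again nonnegative, and (27) holds.

If $p=o$, then $l=0$ and $T_1=\xi_0$. The first contribution in (26) to $B(o,q)$ is at least $r_0|\xi_j^TT_1|/24$, which proves (25).

*Consequence of (27).* Whenever we have proved (27), $\psi\le3$. By (13), a turning step raises $\sqrt G$ by at most $C\sqrt\rho\,\varphi$. Thus
$$\sqrt{G_j}\le\sqrt{G_p}+C\sqrt{\rho_j}\,\psi\qquad(\psi\le3).\tag{29}$$
Inequality (27) gives $B(p,q)\ge c\rho_j\psi^2$ unless a deep stage $l$ has $\varphi_l\ge\psi/2$. In that case Lemma 6 and (29) give
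$$B(p,q)\ge c(G_{l+1}+\rho_j\psi_{l+1,j}^2)\ge cG_j.\qquad\square$$

**Lemma 8.** *For any two iterates $p,q$, the number $D=\min\{D(p,q),D(q,p)\}$ satisfies*
$$\|\hat g_p-\hat g_q\|^2\le C'D,\qquad\|x_p-x_q\|^2\le C'\big(RD+(F_p-F_q)^2\big).\tag{30}$$

*Proof.* Let $p$ precede $q$. Within an epoch, the last term of (23) is nonnegative for $D(q,p)$. For $D(p,q)$ it is at least $-C\omega^2$. Indeed, by (18), a straight step from level $G$ increases $X$ by at most $CG(G-G^+)$.

*One stage.* Here $B=0$. The same observation bounds the error by $C\omega^2(G_p-G_q)^2$, so $D\ge(G_p-G_q)^2/4$. If exactly one point is low, then $G_p-G_q\ge(1-\nu_2)G_*$. Also $\|x_p-x_q\|\le C'\sqrt\rho\,|G_p-G_q|$. This proves (30).

*Stages $i<j$ of one epoch.* Lemma 6 gives $G_pG_i\ge c(1+G_p^2)$ and $G_qG_j\ge c(1+G_q^2)$.

If one point is low, the first two terms of (23) sum to at least $c$ in both orders. This is immediate if $|G_p-G_q|\ge G_*$. Otherwise both levels are below $2G_*$. Then stage $i$ is deep, so $\rho_i\psi^2\ge2G_i$. Also $G_j\ge2G_p$, so (29) gives $G_j\le C\rho_j\psi^2$, which is trivial when $\psi>3$. Now apply (24).

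For small $\omega$ we conclude that
$$D\ge c\big[(G_p-G_q)^2+(1+G_p^2+G_q^2)\min(1,\psi^2)\big],\tag{31}$$
and that $D\ge c$ if either point is low. Since $\|\xi_i-\xi_j\|\le C\min(1,\psi)$, the first inequality in (30) follows.

If $\psi\le1$, the total length between the points is at most $C\rho_j\psi+\sqrt{\rho_j/G_j}\,(G_j-G_q)$. By (29), this is at most $C\rho_j\psi+C\sqrt{\rho_j}\,|G_p-G_q|$. Together with (31) and $\rho_j^2\le R$, this proves the second inequality in this case.

*Different epochs.* A new frame meets the earlier frames only through its initial vector $\xi_0$, whose component in the preceding frame space has norm at most $1/Z$. The exponential decay in Lemma 5 therefore extends across epochs, with an extra factor $C/Z$ at each renewal.

Sum the displacements and use Lemma 7. For iterates $p$ up to a renewal and $q$ after it,
$$c\rho_0\le\xi_0^T(z_q-z_o)\le C\rho_0,\qquad|\xi_0^T(z_p-z_o)|\le C\rho_0/Z.\tag{32}$$
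The earlier displacement along the absorbed vector $w$ is at most $C$, and is covered by the second bound for large $M$.

Let $y$ be the last iterate in the epoch of $p$, and apply (32) to the following renewal. By Lemma 7, the term $\xi_p^T(z_q-z_y)$ is either nonnegative or at most $C\rho_p/Z\le B(y,p)/2$ in absolute value. Therefore
$$D(q,p)\ge\tfrac12(G_p^2+G_q^2)-G_pG_y+\tfrac12G_pB(y,p)+\omega w_p^T(z_q-z_p).$$
The last term is nonnegative. Since $\zeta\le\omega\Sigma/G_y$, renewal requires $G_y\le2\omega/Z$.

If $p$ is low and belongs to the stage of $y$, the last term is at least $c\omega\rho_0\ge1$ by (32). This also covers $p=x_0$. If $p$ is low and belongs to an earlier stage, then $G_pB(y,p)\ge c$ as above. In all cases, $D(q,p)\ge c(1+G_p^2+G_q^2)$.

For the reverse order, use the point $o$ of the epoch of $q$. Equations (25) and (32) give
$$D(p,q)\ge\tfrac12(G_p^2+G_q^2)+\tfrac12G_qB(o,q)-C\omega^2.$$
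By (24), $G_qB(o,q)\ge c$. Thus
$$D\ge c(1+G_p^2+G_q^2),\tag{33}$$
which proves the first inequality in (30).

*Distant points.* It remains to bound $\|x_p-x_q\|$ when the epochs differ or $\psi>1$. In both cases (33) holds.

Put $Y=1+G_q^2+F_p-F_q$. Between the two points, $G^2\le2Y$ and $\sum(t+\Delta)\le2Y$. The displacement along $e$ and the unabsorbed vectors $w$ is at most $CY$. Exponential decay bounds the squared frame displacement by $CR+C\sum\rho^2\varphi$, where the sum runs over the complete stages between the points.

At main points let $V=2G^4\chi_0-G^3a$. In a stage without straight steps, (16) gives
$$\chi\ge\chi_0(1-b_+^2)+(b-a)/(2G),$$
and (14) gives $G^2b_+^2\le C\Delta$. Hence
$$G^3\varphi\le V'-V+C'Y(t+\Delta).$$
This also holds in a stage with straight steps, since then $G^2+G'^2\le C(t+\Delta)$. Summation gives $\sum G^3\varphi\le C'Y^2$.

By (11), each stage falls under one of three cases.

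- If $H'\in\{G',M\}$, then $\rho^2\le H^3\le C'G^3$. Only these stages can increase $\rho^2$, and they increase it by at most $\rho^2\varphi$.
- Otherwise, if $\chi>\chi_*$, then $\rho^2\varphi\le2\sqrt R\,t$.
- In the remaining stages, (8) gives $\rho^2\varphi\le C'(\rho^2-\rho'^2)$.

Thus $\sum\rho^2\varphi\le C'(R+Y^2)$. Since $G_q^2\le R$, (33) gives $R+Y^2\le C'(RD+(F_p-F_q)^2)$. □

### 4.4. Proof of Theorem 4

We use the following result of Taylor, Hendrickx, and Glineur [13, Theorem 4].

**Lemma 9.** *Let $0<\mu<L$. Finitely many triples $(x_p,g_p,f_p)$ are interpolated by a function with (P1) and (P2) if and only if, for all $p,q$,*
$$f_q-f_p-g_p^T(x_q-x_p)\ge\frac{\frac1L\|g_q-g_p\|^2+\mu\|x_q-x_p\|^2-\frac{2\mu}L(g_q-g_p)^T(x_q-x_p)}{2(1-\mu/L)}.$$

Denote the left side by $D_f(q,p)$. When $\mu\le L/2$, it suffices that
$$D_f(q,p)\ge\|g_q-g_p\|^2/L+\mu\|x_q-x_p\|^2\tag{34}$$
for all ordered pairs. Indeed, the inner product in Lemma 9 is then $D_f(q,p)+D_f(p,q)\ge0$.

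*Proof of Theorem 4.* By (12), for large $K$ all iterates satisfy $\|x\|\le R$, and $1+F/R$ is as close to one as we wish. For the data (9),
$$D_f(q,p)=(1+F_p/R)D(q,p)+(F_p-F_q)^2/(2R).$$
Since $\|\hat g\|^2\le R$, Lemma 8 gives
$$\|g_q-g_p\|^2+\|x_q-x_p\|^2/R\le C'D_f(q,p).\tag{35}$$

Add the triple $(x^*,0,0)$ with $x^*=Re$. We have $D_f(p,*)=f_p\ge R/4$. From $D(x_0,p)\ge0$ and $\hat g_p^Te=-1$, we get $\hat g_p^T(x^*-x_p)\le-R-F_p$, and hence $D_f(*,p)\ge f_p$. Thus (35) also holds for pairs containing $x^*$.

Fix the constant $C'$ in (35). It does not depend on $R$ or on the rule. Given $L$ and $\mu$ with $\kappa$ large, run the construction with $R=\kappa/C'^2$ and multiply the reported data (9) by $L/C'$. Then (34) holds, and Lemma 9 supplies the function. The construction uses at most $3N+3\le\kappa$ dimensions. Since the rule is deterministic, it produces the constructed directions on this function.

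It remains to check (2). Each step multiplies the nominal slope $\chi+GU^T\xi$ by $\nu$ or $\nu_2$. The actual slope $-\hat g^Tv$ differs from the nominal one by a factor between $1$ and $1+4\omega^2$. At a renewal this follows from $\chi\ge1/(2\omega)$ and $G_y\le2\omega/Z$. For small $\omega$ and large $K$, therefore,
$$\delta\le\frac{g_{k+1}^Td_k}{g_k^Td_k}\le\sigma,\qquad g_k^Td_k<0.$$
This gives the second condition in (2). The first follows from convexity:
$$f(x_k)-f(x_{k+1})\ge-\alpha_kg_{k+1}^Td_k\ge-\delta\alpha_kg_k^Td_k.$$

Finally, $f^*=0$ and $f(x_k)/f(x_0)=(1+F_k/R)^2>1/2$ throughout the construction. It contains at least $N\ge c\kappa/\log\kappa$ iterations. □

## 5. Conclusions

For every pair of strong Wolfe parameters, the best worst-case number of iterations in which an admissible spectral conjugate gradient method halves the error is $\Theta(\kappa/\log\kappa)$. This order is attained with the Dai-Yuan parameter. A suitable spectral parameter gains a logarithmic factor over the steepest descent bound, and no admissible rule gains a power of $\kappa$.

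The lower bound concerns guarantees that hold for all strong Wolfe steps and in all dimensions. It does not cover specially designed line searches, randomized rules, negative parameters, or additional assumptions on the Hessian. We have also not shown that the factor $\log(1/\varepsilon)$ in Theorem 3 is necessary.
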